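\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,sectsty}
\usepackage[round]{natbib}
\allsectionsfont{\sffamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LFF}{L_{\mathsf{ff}}}
\newcommand{\paraheader}[1]{\smallskip\noindent{\sffamily\bfseries #1}}

\title{\sffamily\bfseries Paying for Inclusion:\\ Auction-Managed AMMs with Strategic Block Producers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auction-managed automated market maker (am-AMM) gives its swap fees to a manager, who can therefore arbitrage the pool for free. Each of these trades still needs the consent of a block producer. We ask how much of the arbitrage producers can charge for that consent, and whether the manager should then receive the whole fee. We answer both questions exactly for a constant product pool with a fee rate that is constant over time, a martingale geometric Brownian price, and Poisson blocks, where each block has a new producer who bargains privately with the manager. When producers make the offers, the am-AMM loses exactly as much to them as a fixed-fee pool does, a fraction of order $\sqrt{\Delta t}$ of loss-versus-rebalancing at mean block time $\Delta t$. Yet every interior split of the fee between the manager and the liquidity providers beats both designs. One explicit split holds the loss to order $\Delta t$ for every division of bargaining power, and no continuous, monotone rule based on trade size has a better guarantee. Under the demand assumptions of the original am-AMM model, every interior split attracts more liquidity than every fixed-fee pool.
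\end{abstract}

\section{Introduction}

An automated market maker (AMM) quotes stale prices between blocks, and its liquidity providers (LPs) pay for this through loss-versus-rebalancing (LVR). The auction-managed AMM (am-AMM) of \citet{amamm} aims to give that loss back to them. It leases the pool to a manager, who pays rent and collects the swap fees. As its own fees come back to it, the manager can correct price errors too small for anyone else to trade on. For a small fee $f$, volatility $\sigma$, and Poisson blocks with mean spacing $\Delta t$, the fraction of LVR that escapes to outsiders is approximately
\begin{equation}\label{eq:known}
\frac{1}{1+\eta}\ \text{ in a fixed-fee AMM (ff-AMM)},\qquad
e^{-\eta}\ \text{ in the am-AMM},\qquad
\eta=\frac{f}{\sigma\sqrt{\Delta t/2}}.
\end{equation}

The second formula assumes that the manager realigns the pool in every block and pays nothing for doing so. But while a contract can refund a fee, it cannot put a transaction in a block. The block's producer can leave the manager out, and so can ask to be paid. How much of the manager's arbitrage survives? And is it still right to give the manager the whole fee?

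We study these questions in a game where each block has a new producer, who negotiates privately with the manager. The manager makes a take-it-or-leave-it offer with probability $\theta$, and otherwise the producer does. The LPs keep a share $s$ of every fee, so that $s=0$ is the am-AMM and $s=1$ is the ff-AMM. We call the fraction of LVR that ends up with producers the \emph{leakage}. For a constant product pool, a constant fee rate, a martingale geometric Brownian price, and Poisson blocks, we solve the game exactly. The formulas below are the small-fee limits of the exact ones.

\begin{enumerate}
\item The leakage of the am-AMM is
\[
\frac{1}{\cosh(\sqrt\theta\,\eta)+\sinh(\sqrt\theta\,\eta)/\sqrt\theta}
\]
(Theorem~\ref{th:leak}). The two expressions in \eqref{eq:known} are its values at $\theta=0$ and $\theta=1$. If producers name the price of inclusion, the whole advantage of the am-AMM passes to them, even though the manager is never excluded.
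\item Giving the manager the whole fee minimizes leakage only when $\theta=1$. At $\theta=0$, the am-AMM and the ff-AMM are the two worst splits. The share $s=1/(2+\eta)$ holds leakage to at most $(1+\eta/2)^{-2}$ for every $\theta$ (Theorem~\ref{th:split}). This improves the worst case from order $\sqrt{\Delta t}$ to order $\Delta t$.
\item That guarantee is exactly optimal among all rules in which the LPs keep a continuous, nondecreasing amount that depends on the size of the block's price move (Theorem~\ref{th:sched}).
\item In the liquidity model of \citet{amamm}, with the manager choosing the fee, every split $0<s<1$ attracts strictly more liquidity than every ff-AMM, whatever $\theta$ is. The original am-AMM does so if and only if $\theta>0$ (Theorem~\ref{th:liq}).
\end{enumerate}

The split has costs. Prices are less accurate than in the am-AMM, and a share chosen for the worst case gives up value when the manager is in fact a strong bargainer. The model also leaves out producers who control many blocks. Section~\ref{sec:disc} returns to these points.

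\paraheader{Related literature.}
LVR was introduced by \citet{lvr}. The ff-AMM formula in \eqref{eq:known} is due to \citet{fees}, and \citet{nt} extend it to other block times. The closest work is \citet{amamm}, from which we take the mechanism and the liquidity model. Their analysis corresponds to $s=0$ and $\theta=1$. They build on \citet{mcamm}, who argues that builders will want to include the auction winner's trade. That holds in our game as well, and our subject is the price. Other designs that reduce LVR without an oracle include \citet{diamondamm} and \citet{paamm}.

The producer's monopoly over inclusion is studied by \citet{fox} and \citet{saraf}, who consider bribes to censor. For proprietary AMMs, \citet{dipaolo} describe, following Neuder and Bahrani, how a builder can drop a quote update and trade against the stale quote. \citet{guo} report that the largest Ethereum builder charges market makers a volume fee under its scheme for placing their updates. We know of no earlier solution for the price of inclusion in an am-AMM, or for the best division of its fee.

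Several ideas come from economics. That a sequence of temporary monopolists can take all of a buyer's surplus is the paradox of \citet{diamond}. In over-the-counter markets, bargaining with dealers gives an investor the same payoff as trading competitively but less often \citep{dgp,lr}, and Lemma~\ref{lem:eq} is the version of that principle for our game. \citet{ab} show how two parties can write a contract that extracts rent from a third, which is the role of our fee split. The proof of Theorem~\ref{th:sched} starts from the monotonicity and envelope arguments of nonlinear pricing \citep{mr}.

\section{Inclusion Game}\label{sec:game}

We take the lease auction as finished. The rent is then sunk, and it plays no part until Section~\ref{sec:liq}.

\paraheader{Fee split.}
Every swap pays the same fee rate, whoever sends it. The contract passes a share $s\in[0,1]$ of the fee to the LPs and the rest to the manager. Fees are paid out and are not added to the reserves. The LPs take no part in any negotiation.

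\paraheader{Block producers.}
Each block has its own producer, who controls that block and no other. The producer and the manager both observe the fundamental price, can trade at it elsewhere, and are risk neutral. A producer can arbitrage the pool at the public fee. It makes no difference whether it does so itself or sells the opportunity to competing arbitrageurs.

\paraheader{Bargaining rules.}
In each block, independently of everything else, the manager is chosen to make an offer with probability $\theta\in[0,1]$. Otherwise the producer is chosen. An offer names one swap, possibly empty, and a side payment. The swap must leave no profitable public arbitrage, since the producer has the last word on the block and would take it. If the offer is rejected, the producer makes the swap that is best for itself. In both cases the manager receives its part of the fee.

\paraheader{Information.}
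Negotiations and side payments are private. The \emph{public history} consists of block times, fundamental prices, and pool prices.

\section{Theory}\label{sec:theory}

The fundamental price $P_t$ is a geometric Brownian motion with volatility $\sigma>0$ and is a martingale. Blocks arrive in an independent Poisson process with mean spacing $\Delta t$. At pool price $Q$ and liquidity $L$, the pool holds $L/\sqrt Q$ units of the risky asset and $L\sqrt Q$ units of the num\'eraire. We measure values in units of $V=2L\sqrt P$. At mispricing $z=\log(P/Q)$, the reserves are worth $v(z)=\cosh(z/2)$.

Write $V_n$ for the value of $V$ at block $n$, and $z_n$ and $w_n$ for the mispricing before and after that block. The pool starts at time $0$ with $w_0=0$. As in \citet{amamm}, noise traders supply fee income but do not affect the mispricing. Their trades are always included, and we set them aside until Section~\ref{sec:liq}.

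\paraheader{Swaps.}
A swap that moves the mispricing from $z$ to $w$ adds to the reserves an input worth
\[
c(z,w)=\tfrac12\big(e^{-w/2}-e^{-z/2}\big)_+ +\tfrac12\big(e^{w/2}-e^{z/2}\big)_+ .
\]
The function $c$ satisfies the triangle inequality and is additive along monotone moves. The fee is paid in the input token and is worth $Fc(z,w)$, where $F=e^f-1$ and $f>0$. The trader thus earns
\[
\pi(z,w)=v(z)-v(w)-Fc(z,w).
\]
Let $[z]_f$ be the projection of $z$ onto $[-f,f]$. Differentiation shows that $[z]_f$ is the unique maximizer of $\pi(z,\cdot)$, and that the maximum is
\[
a_f(z)=e^{f/2}\Big(\cosh\tfrac{(|z|-f)_+}{2}-1\Big).
\]
Offers are therefore restricted to $|w|\le f$, and a rejection leads to $w=[z]_f$.

Let $T(z,w)$ be the part of the fee that the LPs keep. A split has $T=sFc$. For now we allow any continuous $T$ with $0\le T\le Fc$.

\paraheader{Passing between blocks.}
Put
\[
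\nu=\frac{2}{\sigma^2\Delta t},\qquad k=\sqrt{\nu+\tfrac14},\qquad \mu=k-\tfrac12,
\]
so that $\nu=\mu(\mu+1)$. A log return $x$ multiplies $V$ by $e^{x/2}$. Over a gap of length $t$, the density of $x$ times $e^{x/2}$ equals $e^{-\sigma^2t/8}$ times the $N(0,\sigma^2t)$ density. Averaging over the exponential gap gives
\begin{equation}\label{eq:P}
\E_n[V_{n+1}h(z_{n+1})]=V_n\,\cP h(w_n),\qquad
\cP h(w)=\int K(x)h(w+x)\,dx,\qquad K(x)=\frac{\nu}{2k}e^{-k|x|}.
\end{equation}
The kernel has mass $\beta=\nu/k^2<1$. The operator $\cP$ fixes $e^{z/2}$ and $e^{-z/2}$, and hence fixes $v$.

\paraheader{Equilibrium.}
An \emph{equilibrium} consists of strategies that depend on earlier blocks only through the public history, and a continuation value $V_nM_n$ for the manager after each public history. We require three things. Play in each block is subgame perfect given these values. The value $V_nM_n$ is the conditional expectation of the manager's payoff in block $n+1$ plus $V_{n+1}M_{n+1}$. Finally, $M_n$ is uniformly bounded. Since $\E V_n=\beta^nV_0$, the last condition ensures that $V_0M_0$ is the sum of the manager's expected payoffs.

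For a continuous function $C$ on $[-f,f]$, define
\[
D(z)=T(z,[z]_f)+C([z]_f),\qquad B(z)=\min_{|w|\le f}\{T(z,w)+C(w)\}.
\]

\begin{lemma}[Bargaining equilibrium]\label{lem:eq}
There is a unique continuous $C$ on $[-f,f]$ such that
\begin{equation}\label{eq:bellman}
C=\cP\big[a_f+(1-\theta)D+\theta B\big],
\end{equation}
and $0<C\le v$. An equilibrium exists. In every equilibrium, $M_n=v(w_n)-C(w_n)$, the mispricing $w_n$ almost surely attains the minimum in $B(z_n)$, and producer $n$ expects to earn $V_nU(z_n)$, where
\[
U=a_f+(1-\theta)(D-B).
\]
\end{lemma}

Here $C$ is the part of the reserves that the manager will not obtain, and $D-B$ is the gain from reaching agreement. Theorem~\ref{th:leak} is proved in Section~\ref{sec:solve}, and the other results of this section in Appendix~\ref{app:proofs}.

\paraheader{Leakage.}
Because $\cP v=v$, the expected value taken from the reserves telescopes:
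\[
\sum_{n\ge1}\E\big[V_n(v(z_n)-v(w_n))\big]=V_0=\frac{\sigma^2}{8}\,\E\int_0^\infty 2L\sqrt{P_t}\,dt .
\]
The right side is the expected lifetime LVR. It is divided into a fraction $m$ for the manager, a fraction $q$ kept by the LPs as fees, and a fraction $\ell=1-m-q$ for the producers. The auction returns $m$ to the LPs as rent, so their net loss is the \emph{leakage} $\ell$. It corresponds to an average loss rate of $\ell\sigma^2/8$ per unit of pool value.

\subsection{Equilibrium Leakage}

For $u\ge0$, define
\[
\Phi_\theta(u)=\frac{e^{u/2}}{\cosh\kappa u+(k/\kappa)\sinh\kappa u},\qquad \kappa=\sqrt{\theta\nu+\tfrac14}.
\]
In particular,
\[
\Phi_0(u)=\frac{1}{1+\mu(1-e^{-u})},\qquad \Phi_1(u)=e^{-\mu u}.
\]

\begin{lemma}[Inner band]\label{lem:phi}
The function $\Phi_\theta(u)$ is strictly decreasing in $u$, and strictly decreasing in $\theta$ when $u>0$. For each $s,\theta\in[0,1]$, the equation
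\begin{equation}\label{eq:b}
(e^b-1)\,\Phi_\theta(f-b)=s\,(e^f-1)
\end{equation}
has a unique solution $b\in[0,f]$. This solution increases continuously and strictly from $0$ to $f$ with $s$, and is nondecreasing in $\theta$.
\end{lemma}

\begin{theorem}[Product formula]\label{th:leak}
Fix a split $s\in[0,1]$ and $\theta\in[0,1]$, and let $b$ solve \eqref{eq:b}. In every equilibrium, $w_n=[z_n]_b$ almost surely, the manager's share is $m=1-\Phi_\theta(f-b)$, and the leakage is
\begin{equation}\label{eq:product}
\ell(s,\theta)=\Phi_0(b)\,\Phi_\theta(f-b).
\end{equation}
In particular, the ff-AMM leaks $\Phi_0(f)$ and the am-AMM leaks $\Phi_\theta(f)$.
\end{theorem}

Our conventions for the drift, the fee token, and the initial state differ slightly from those of \citet{amamm}. The differences vanish in the \emph{small-fee limit}, where $f\to0$ with $\eta=f\sqrt\nu$ fixed. There $\Phi_\theta(f)$ tends to the formula in the introduction, and $\Phi_0(f)$ and $\Phi_1(f)$ tend to the expressions in \eqref{eq:known}.

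The am-AMM has $b=0$ for every $\theta$. The pool is realigned in every block, and the public arbitrage opportunities add up to $\Phi_1(f)$, which is the arbitrageur excess of \citet{amamm}. The remaining leakage, $\Phi_\theta(f)-\Phi_1(f)$, is a premium for inclusion. It cannot be seen in the pool's price history, whose law does not depend on $\theta$.

\subsection{Optimal Fee Split}

\begin{theorem}[Optimal split]\label{th:split}
Fix $f>0$.
\begin{enumerate}
\item We have $\ell(s,\theta)\le\Phi_0(f)$, with equality exactly when $s=1$ or $s=\theta=0$.
\item The share $s=0$ minimizes $\ell(\cdot,\theta)$ if and only if $\theta=1$.
\item For every $s$, the worst case $\max_\theta\ell(s,\theta)$ is attained at $\theta=0$. It is uniquely minimized by
\[
s^*=\frac{\Phi_0(f/2)}{1+e^{f/2}},\qquad\text{and}\qquad \ell(s^*,0)=\Phi_0(f/2)^2 .
\]
\end{enumerate}
\end{theorem}

For fixed $f$ and $\sigma$, as $\Delta t\to0$, the quantity $\Phi_0(f)$ has order $\sqrt{\Delta t}$, while $\Phi_0(f/2)^2$ has order $\Delta t$. In the small-fee limit, $s^*\to1/(2+\eta)$ and $\ell(s^*,0)\to(1+\eta/2)^{-2}$.

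To see why a split helps, take $\theta=0$. The manager is then held to what it would earn by refusing every offer, which is its share of the fees on the arbitrage volume of an ff-AMM. Moving a share $s$ to the LPs costs the manager that share of the fees on \emph{that} volume. But the LPs collect it on the \emph{actual} volume, which is larger, because the negotiated trades keep the price in a narrower band. The difference comes out of the producers' earnings.

\begin{example}\label{ex:num}
A daily volatility of $5\%$, a fee of $30$ basis points, and $\Delta t=12$ seconds give $\eta=7.2$ and $s^*\approx0.11$. The small-fee formulas give the following leakage, in percent of LVR.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$\theta=0$&$\theta=0.1$&$\theta=0.5$&$\theta=1$\\
\midrule
ff-AMM ($s=1$)&12.2&12.2&12.2&12.2\\
am-AMM ($s=0$)&12.2&5.0&0.51&0.07\\
Split ($s=s^*$)&4.7&3.8&2.7&2.4\\
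\bottomrule
\end{tabular}
\end{center}
\end{example}

\paraheader{Size-dependent schedules.}
The contract sees how far each block moves the price, so one might hope to do better by treating large and small moves differently. A move of $x\ge0$ in log price raises the reserve of the input token by the fraction $e^{x/2}-1$. A \emph{schedule} is a continuous nondecreasing function $\tau$ with $0\le\tau(x)\le F(e^{x/2}-1)$. Under it, the LPs keep an amount of the fee equal to the fraction $\tau(x)$ of that reserve:
\[
T(z,z-x)=\tfrac12e^{-z/2}\tau(x),\qquad T(z,z+x)=\tfrac12e^{z/2}\tau(x).
\]
Splits are the case $\tau(x)=sF(e^{x/2}-1)$. The class also contains caps, deductibles, and tiered shares.

\begin{theorem}[Optimality among schedules]\label{th:sched}
Fix $f>0$. Under any schedule, every equilibrium with $\theta=0$ has leakage at least $\Phi_0(f/2)^2$. Hence the split $s^*$ minimizes the worst-case leakage over $\theta\in[0,1]$ among all schedules.
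\end{theorem}

\subsection{Equilibrium Liquidity}\label{sec:liq}

We now insert these average rates into the competitive model of \citet{amamm}. The share $s$ is written into the contract. Given $L$, the manager chooses one fee $f\in[0,f_{\max}]$ and keeps it. We write $m(f)$, $q(f)$, $\ell(f)$ for the fractions in Theorem~\ref{th:leak}, with $m(0)=q(0)=0$. Noise traders pay fees at rate $fH_0(f,L)V$, and LPs bear a capital charge at rate $rV$, with $r>0$. We use the demand assumption of that paper.

\begin{assumption}[Noise trader demand]\label{as:noise}
The function $H_0$ is continuous, decreasing in $f$, and strictly decreasing in $L$. For each $f$, it tends to $\infty$ as $L\to0$ and to $0$ as $L\to\infty$.
\end{assumption}

For $f>0$, the ff-AMM has equilibrium liquidity $\LFF(f)$, the unique solution of
\[
fH_0(f,L)-\tfrac{\sigma^2}{8}\Phi_0(f)=r.
\]
In the managed pool with rent $R$, the profit rates are
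\begin{align*}
\Pi^{\mathsf{MGR}}&=\big((1-s)fH_0(f,L)+\tfrac{\sigma^2}{8}m(f)\big)V-R,\\
\Pi^{\mathsf{LP}}&=R+\big(sfH_0(f,L)+\tfrac{\sigma^2}{8}(q(f)-1)-r\big)V.
\end{align*}
A \emph{competitive equilibrium} consists of a rent $R^*$, a liquidity $L^*>0$, and a lottery over fees that maximize $\Pi^{\mathsf{MGR}}$ at $L^*$, such that both expected profits are zero. The lottery matters only when the manager is indifferent between fees.

\begin{theorem}[Liquidity]\label{th:liq}
Under Assumption~\ref{as:noise}, a competitive equilibrium exists for all $s\in[0,1)$ and $\theta\in[0,1]$. If $s=\theta=0$, then $L^*=\max_{0<f\le f_{\max}}\LFF(f)$. In all other such cases, every competitive equilibrium has $L^*>\LFF(f)$ for all $f\in(0,f_{\max}]$.
\end{theorem}

This does not follow from Theorem~\ref{th:split} alone. When $s>0$, the manager ignores the LPs' fee income in choosing $f$, and the theorem shows that this distortion never undoes the gain.

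\section{A Closed-Form Solution for Leakage}\label{sec:solve}

This section proves Theorem~\ref{th:leak} by exhibiting the solution of \eqref{eq:bellman}. The kernel $K/\nu$ is the Green function of $k^2-d^2/dz^2$, and $k>1/2$. So for piecewise continuous $h=O(e^{|z|/2})$, the function $u=\cP h$ is the only $C^1$, piecewise $C^2$ solution of
\begin{equation}\label{eq:ode}
u''-\tfrac14u=\nu(u-h),\qquad u=O(e^{|z|/2}).
\end{equation}

\paraheader{Candidate solution.}
Let $\delta=\Phi_\theta(f-b)$, so that $T=\delta(e^b-1)c$ by \eqref{eq:b}. The arbitrage problem with fee $b$ shows that
\[
B_0(z):=\delta\big(v(z)-a_b(z)\big)=\min_w\{T(z,w)+\delta v(w)\},
\]
with unique minimizer $[z]_b$. Define an even function $g$ by
\[
g(z)=\begin{cases}
0,&0\le z\le b,\\[2pt]
\dfrac{\delta e^{b/2}}{4\kappa^2}\big(\cosh\kappa(z-b)-1\big),&b\le z\le f,\\[8pt]
g(f)+a_f(z)+\gamma\big(1-e^{-k(z-f)}\big),&z\ge f,
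\end{cases}
\qquad \gamma=\frac{\delta e^{b/2}}{4k\kappa}\sinh\kappa(f-b).
\]
It is $C^1$ and is strictly positive outside $[-b,b]$. Our candidate is $C=B_0+g$.

\paraheader{Negotiated trades.}
For any $z$ and $w$, the triangle inequality gives
\[
T(z,w)+C(w)\ \ge\ T(z,[w]_b)+\delta v([w]_b)+g(w)\ \ge\ B_0(z).
\]
The two ends are equal if and only if $w=[z]_b$. Thus $B=B_0$, and the restriction $|w|\le f$ has no effect on the minimum. Additivity of $c$ along the move from $z$ to $[z]_f$ to $[z]_b$ gives $D(z)=B_0(z)+g([z]_f)$.

\paraheader{Verification.}
We must check \eqref{eq:ode} for $u=C$ and $h=a_f+B_0+(1-\theta)g([\cdot]_f)$. By symmetry, take $z\ge0$. On $[0,b)$ we have $C=h=\delta v$, and both sides vanish. For $z>b$, we have $B_0=\delta e^{b/2}-\frac\delta2(e^b-1)e^{-z/2}$, so the equation becomes
\[
g''-\tfrac14g-\tfrac14\delta e^{b/2}=\nu\big(g-a_f-(1-\theta)g([z]_f)\big).
\]
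On $(b,f)$ this reads $g''=\kappa^2g+\delta e^{b/2}/4$, which holds. On $(f,\infty)$ we use $a_f''-a_f/4=e^{f/2}/4$. The terms in $e^{-k(z-f)}$ cancel, leaving
\[
\tfrac14e^{f/2}=\tfrac14\delta e^{b/2}+\kappa^2g(f)+k^2\gamma
=\tfrac14\delta e^{b/2}\Big(\cosh\kappa(f-b)+\frac k\kappa\sinh\kappa(f-b)\Big).
\]
This is the definition of $\delta$. So $C$ solves \eqref{eq:bellman}, and Lemma~\ref{lem:eq} gives $w_n=[z_n]_b$ and $m=1-C(0)=1-\delta$.

\paraheader{Division of LVR.}
Let $\Gamma_f(w)$ be the value of all future arbitrage fees in an ff-AMM with fee $f$ that starts at mispricing $w$. It is the unique bounded solution of
\begin{equation}\label{eq:Gamma}
\Gamma_f=\cP\big[Fc(\cdot,[\cdot]_f)+\Gamma_f([\cdot]_f)\big].
\end{equation}
Put $M=v-C$. Since $B\le D$, equation \eqref{eq:bellman} gives $M\ge\cP[(1-s)Fc(\cdot,[\cdot]_f)+M([\cdot]_f)]$, with equality if $\theta=0$. Iterating,
\begin{equation}\label{eq:reserve}
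M\ge(1-s)\Gamma_f,\qquad\text{with equality if }\theta=0 .
\end{equation}
The case $s=\theta=0$ of our formula for $m$ now shows that $\Gamma_f(0)=1-\Phi_0(f)$ for every $f>0$. This identity is trivial for $f=0$.

For general $s$ and $\theta$, the pool follows the same path as an ff-AMM with fee $b$, and the LPs keep $\delta$ times the fees of that pool. Hence $q=\delta(1-\Phi_0(b))$ and $\ell=1-m-q=\delta\Phi_0(b)$. This proves Theorem~\ref{th:leak}.\qed

\section{Discussion}\label{sec:disc}

\paraheader{Advantages.}
The product formula says that a split protects the pool twice. The manager secures all but a fraction $\Phi_\theta(f-b)$ of LVR, and on that fraction the retained fee acts as a second fixed-fee pool with fee $b$. The am-AMM and the ff-AMM each use only one of these two layers. Using both requires no oracle and no trust in producers, and at a given fee it does not change the rate that traders pay. The pool also stays open when the manager is absent.

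\paraheader{Drawbacks.}
With $s>0$, blocks can end with a mispricing as large as $b$, where the am-AMM leaves none. The share $s^*$ depends on the fee and on volatility. It is also a worst-case choice, and Example~\ref{ex:num} shows that it can leak much more than the am-AMM when $\theta$ is large. A designer who knows $\theta$ should instead minimize \eqref{eq:product} over $b$ and read off $s$ from \eqref{eq:b}.

The results depend on the bargaining model. A builder or sequencer that expects to control later blocks would value the mispricing it leaves behind. A manager whose refusals were public might build a reputation for not paying. We also assume that the manager holds no LP shares and does not vary the fee over time. Our theorems do not cover these cases.

\paraheader{Future work.}
Theorem~\ref{th:sched} concerns rules that look at one block at a time. We leave open what can be guaranteed by rules with memory, or with several managers. The closed forms also rely on Poisson arrivals. Appendix~\ref{app:general} shows that the comparison between splits at $\theta=0$ holds for any law of block times, including fixed slots, but it does not identify the best share.

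\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[\sffamily\bfseries Proof of Lemma~\ref{lem:eq}]
The function $v-a_f$ is bounded, and so is $T(z,w)$ for $|w|\le f$. The right side of \eqref{eq:bellman} therefore maps continuous functions on $[-f,f]$ to continuous functions. It is a contraction of modulus $\beta$ in the supremum norm. It preserves the condition $0\le C\le v$, because that condition gives
\[
0\le a_f+B\le a_f+D\le a_f+Fc(\cdot,[\cdot]_f)+v([\cdot]_f)=v .
\]
So there is a unique fixed point, and $0<\cP a_f\le C\le v$.

Take any equilibrium and a block that starts at mispricing $z$. Write the manager's continuation value, if the block ends at $w$, as $v(w)-\tilde C(w)$. The function $\tilde C$ may depend on the public history, but not on the negotiation. The two parties' payoffs, including this continuation value, sum to
\[
v(z)-T(z,w)-\tilde C(w).
\]
Define $\tilde D$ and $\tilde B$ from $\tilde C$, with an infimum in place of the minimum. After a rejection the producer gets $a_f(z)$ and the manager gets $v(z)-\tilde D(z)-a_f(z)$.

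The responder can secure its rejection payoff, and it accepts any offer that gives it strictly more. So the offering party gets at least $v(z)-\tilde B(z)$ minus the responder's rejection payoff. The sum of the two payoffs is at most $v(z)-\tilde B(z)$, so both bounds are tight and $w$ almost surely attains the infimum. Averaging over who offers, the producer gets $a_f+(1-\theta)(\tilde D-\tilde B)$ and the manager gets $v-a_f-(1-\theta)\tilde D-\theta\tilde B$.

Let $\epsilon<\infty$ be the supremum of $|\tilde C-C|$ over all histories and mispricings. Then $|\tilde D-D|\le\epsilon$ and $|\tilde B-B|\le\epsilon$. Taking expectations one block earlier, and using \eqref{eq:P} and \eqref{eq:bellman}, gives $\epsilon\le\beta\epsilon$. Hence $\epsilon=0$, which proves the claims about every equilibrium.

For existence, take the continuation value $v-C$. Let the offering party propose the smallest minimizer in $B(z)$, with the payment that makes the responder indifferent. Let the responder accept exactly when it gets at least its rejection payoff. These strategies are subgame perfect in each block, and \eqref{eq:bellman} is the required recursion.
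\end{proof}

\begin{proof}[\sffamily\bfseries Proof of Lemma~\ref{lem:phi}]
Let $N(u)=\cosh\kappa u+(k/\kappa)\sinh\kappa u$. Since $\kappa\ge1/2$, we have $\kappa-k/(2\kappa)\ge-\mu$. Therefore
\[
N'-\tfrac12N=\mu\cosh\kappa u+\Big(\kappa-\frac{k}{2\kappa}\Big)\sinh\kappa u\ \ge\ \mu e^{-\kappa u}>0,
\]
and $\Phi_\theta$ is strictly decreasing in $u$. For $u>0$, both $\cosh\kappa u$ and $\sinh(\kappa u)/\kappa$ increase strictly with $\kappa$, which gives the claim about $\theta$. The left side of \eqref{eq:b} thus increases continuously and strictly from $0$ to $e^f-1$ as $b$ runs over $[0,f]$, and it is nonincreasing in $\theta$. The remaining claims follow.
\end{proof}

\begin{proof}[\sffamily\bfseries Proof of Theorem~\ref{th:split}]
The function $1/\Phi_0$ is positive and strictly concave, so $\log\Phi_0$ is strictly convex. By symmetry about $f/2$,
\begin{equation}\label{eq:logconvex}
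\Phi_0(f/2)^2\le\Phi_0(b)\Phi_0(f-b)\le\Phi_0(f),\qquad 0\le b\le f.
\end{equation}
Equality holds on the left only at $b=f/2$, and on the right only at $b\in\{0,f\}$. Also $\Phi_\theta(f-b)\le\Phi_0(f-b)$, strictly if $\theta>0$ and $b<f$. This proves part~1.

For part~2, the derivative of $\log(\Phi_0(b)\Phi_\theta(f-b))$ at $b=0$ is
\[
\frac{N'(f)}{N(f)}-k=\frac{(\kappa^2-k^2)\sinh\kappa f}{\kappa N(f)}.
\]
This is negative when $\theta<1$, so a small positive $s$ beats $s=0$. When $\theta=1$, we have $\ell(s,1)\ge\Phi_1(b)\Phi_1(f-b)=\Phi_1(f)=\ell(0,1)$.

For part~3, $\ell(0,\theta)=\Phi_\theta(f)$ is decreasing in $\theta$. For $s>0$, equation \eqref{eq:b} gives $\ell=sF\Phi_0(b)/(e^b-1)$. This decreases in $b$, and so is nonincreasing in $\theta$. The worst case is therefore $\theta=0$, where \eqref{eq:logconvex} shows that the unique best band is $b=f/2$. Substituting in \eqref{eq:b} gives $s^*$.
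\end{proof}

\begin{proof}[\sffamily\bfseries Proof of Theorem~\ref{th:sched}]
Let $\theta=0$. We will find $b\in[0,f]$ with $\ell\ge\Phi_0(b)\Phi_0(f-b)$. The theorem then follows from \eqref{eq:logconvex} and Theorem~\ref{th:split}.

Let $\xi$ be exponential with rate $k$. For $t\ge0$, direct integration gives $\E a_t(t+\xi)=e^{t/2}/(4\nu)$ and $\E c(t+\xi,t)=\mu e^{-t/2}/(4\nu)$. Also $v(t+\xi)-v(t)=a_t(t+\xi)+(e^t-1)c(t+\xi,t)$. So, for any real $b$,
\begin{equation}\label{eq:moments}
\E\big[v(t+\xi)-v(t)-(e^b-1)c(t+\xi,t)\big]=\frac{e^{t/2}}{4\nu}\big(1+\mu(1-e^{b-t})\big).
\end{equation}

\emph{Step 1: the continuation value.}
Put $h=a_f+D$, and extend $C$ to the real line by $C=\cP h$. By symmetry and uniqueness, $C$ is even. On $[-f,f]$ we have $h=C$, so \eqref{eq:ode} gives $C=\delta v$ there for some constant $\delta$. Lemma~\ref{lem:eq} gives $0<\delta\le1$.

The form of $K$ implies $(\cP h)'(f)+k\,\cP h(f)=(\nu/k)\E h(f+\xi)$, and the same holds with $\delta v$ in place of $h$. The functions $\cP h$ and $\cP(\delta v)=\delta v$ have the same value and derivative at $f$. Hence
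\begin{equation}\label{eq:boundary}
\E h(f+\xi)=\delta\,\E v(f+\xi).
\end{equation}

\emph{Step 2: the negotiated trade.}
Let $z\ge0$. Every minimizer in $B(z)$ lies in $[0,z]$, since $w>z$ is worse than $w=z$, and $w<0$ is worse than $w=0$ because $\tau$ is nondecreasing. In terms of the trade size $x=z-w$,
\[
\Lambda(z):=\frac{2e^{z/2}B(z)}{\delta}=\min_{x\ge(z-f)_+}\Big\{\frac{\tau(x)}{\delta}+e^{x/2}+e^{z-x/2}\Big\}.
\]
We may allow $x>z$ here, as it is worse than $x=z$. The function $\Lambda$ is continuous and $\Lambda(0)=2$.

Suppose $x$ and $x'$ are minimizers at $z<z'$, with $x>x'$. Each is then feasible in the other problem. Adding the two optimality inequalities gives $(e^{z'}-e^z)(e^{-x'/2}-e^{-x/2})\le0$, which is false. So the smallest minimizer $\chi(z)$ is nondecreasing, and it is the only minimizer outside a countable set. Since $z_n$ has a density, symmetry gives $|w_n|=|z_n|-\chi(|z_n|)$ almost surely.

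Define
\[
\Lambda_1(z)=2+\int_0^ze^{t-\chi(t)/2}\,dt,\qquad \Lambda_2=\Lambda-\Lambda_1 .
\]
For $z<z'$, the size $\chi(z')$ is feasible at $z$, so
\[
\Lambda(z')-\Lambda(z)\ge(e^{z'}-e^z)e^{-\chi(z')/2}.
\]
If $\chi(z)\ge z'-f$, we likewise have $\Lambda(z')-\Lambda(z)\le(e^{z'}-e^z)e^{-\chi(z)/2}$. Summing over fine partitions shows that $\Lambda_2$ is nondecreasing, and that it is constant on any interval $I$ with $\inf_I\chi\ge\sup I-f$. In particular, $\Lambda_2\ge0$, and $\Lambda_2=0$ on $[0,f]$.

\emph{Step 3: the equivalent band.}
For $x\ge0$, let $z_x=\sup\{z\ge0:\chi(z)\le x\}$. Then $z_x\le f+x$, so $x$ is feasible at $z_x$. On $(z_x,f+x]$ we have $\chi>x$, so Step~2 and continuity give $\Lambda_2(z_x)=\Lambda_2(f+x)$. The function $\Lambda_1(z)-e^{z-x/2}$ has derivative $e^z(e^{-\chi(z)/2}-e^{-x/2})$ almost everywhere, and so is largest at $z_x$. Hence, for all $z\ge0$,
\[
\frac{\tau(x)}{\delta}+e^{x/2}\ \ge\ \Lambda(z_x)-e^{z_x-x/2}\ \ge\ \Lambda_1(z)-e^{z-x/2}+\Lambda_2(f+x).
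\]
Put $\hat\tau(x)=\tau(x)/\delta-\Lambda_2(f+x)$ and
\begin{equation}\label{eq:S}
S(z)=v(z)-\tfrac12e^{-z/2}\Lambda_1(z)=\tfrac12e^{-z/2}\int_0^ze^t\big(1-e^{-\chi(t)/2}\big)\,dt .
\end{equation}
With $z=t+x$, the preceding inequality becomes
\begin{equation}\label{eq:dev}
S(t+x)\ge v(t+x)-v(t)-\tfrac12e^{-(t+x)/2}\hat\tau(x),\qquad t,x\ge0 .
\end{equation}

We record two properties of $S$. Since $\chi$ is nondecreasing, $0\le S\le\frac12e^{z/2}(1-e^{-\chi/2})$. This upper bound equals $S'+S/2$ almost everywhere, so $S$ is nondecreasing. Since $\chi(t)\le t$, we also have $S\le v-1$, and then \eqref{eq:dev} at $t=0$ gives $\hat\tau\ge0$.

We can therefore define $b\ge0$ by
\[
\E\big[e^{-\xi/2}\hat\tau(\xi)\big]=(e^b-1)\,\E\big[1-e^{-\xi/2}\big].
\]
Equivalently, $\E[\frac12e^{-(t+\xi)/2}\hat\tau(\xi)]=(e^b-1)\E c(t+\xi,t)$ for every $t$. Combining \eqref{eq:dev} and \eqref{eq:moments},
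\begin{equation}\label{eq:Sbound}
\E S(t+\xi)\ge\frac{e^{t/2}}{4\nu}\big(1+\mu(1-e^{b-t})\big),\qquad t\ge0 .
\end{equation}

\emph{Step 4: the outer factor.}
Let
\[
A=\frac{e^{f/2}}{4\nu},\qquad X=\E S(f+\xi),\qquad Y=\E\big[\tfrac12e^{-(f+\xi)/2}\Lambda_2(f+\xi)\big]\ge0 .
\]
We have $\E h(f+\xi)=A+\E T(f+\xi,f)+\delta v(f)$ and $\E T(f+\xi,f)=\delta(e^b-1)\E c(f+\xi,f)+\delta Y$. So \eqref{eq:boundary} and \eqref{eq:moments} give
\[
A/\delta=A\big(1+\mu(1-e^{b-f})\big)-Y .
\]
Since $\delta\le1$ and $Y\ge0$, this forces $b\le f$. With $\delta_1=\Phi_0(f-b)$, it reads $A/\delta=A/\delta_1-Y$, so $\delta\ge\delta_1$. Also $X\ge A/\delta_1$, by \eqref{eq:Sbound} at $t=f$.

The producer earns $U=h-B$, where $B=\delta(v-S)+\frac\delta2e^{-z/2}\Lambda_2$. On $[0,f]$ this gives $U=\delta S\ge\delta_1S$. Beyond $f$, equation \eqref{eq:boundary} gives
\[
\E U(f+\xi)=\delta(X-Y)=A+\delta(X-A/\delta_1)\ \ge\ \delta_1X .
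\]
For $z\ge0$, let
\[
p(z)=\frac1{V_0}\sum_{n\ge0}\E\big[V_n\big(K(z-w_n)+K(z+w_n)\big)\big].
\]
By \eqref{eq:P}, $\int_0^\infty\varphi p=\sum_{n\ge1}\E[V_n\varphi(|z_n|)]/V_0$ for $\varphi\ge0$. The function $e^{kz}p(z)$ is nondecreasing, and it is constant for $z\ge f$ because $|w_n|\le f$. Our two bounds on $U$ therefore yield
\[
\ell=\int_0^\infty Up\ \ge\ \Phi_0(f-b)\,\lambda,\qquad \lambda:=\int_0^\infty Sp .
\]

\emph{Step 5: the inner factor.}
It remains to prove $\lambda\ge\Phi_0(b)$. The density proportional to $p$ on $[b,\infty)$ has a nondecreasing likelihood ratio with respect to that of $b+\xi$. Since $S$ is nonnegative and nondecreasing, \eqref{eq:Sbound} at $t=b$ gives
\begin{equation}\label{eq:tail}
\lambda\ge\frac{e^{b/2}}{4\nu}\int_b^\infty p .
\end{equation}
Next, $\int_t^\infty e^{-z/2}p(z)\,dz\ge e^{-t/2}p(t)/(\mu+1)$. Inserting \eqref{eq:S} in $\lambda$ and exchanging the integrals,
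\begin{equation}\label{eq:volume}
\lambda\ge\frac{1}{2(\mu+1)}\int_0^\infty\big(e^{z/2}-e^{(z-\chi(z))/2}\big)p(z)\,dz .
\end{equation}

Let $\psi$ be the even $C^1$ function equal to $v$ on $[0,b]$ and to $e^{-b/2}+\frac12(1-e^{-b})e^{z/2}$ on $[b,\infty)$. For $z\ge0$ it satisfies $0\le\psi'(z)\le\frac14(1-e^{-b})e^{z/2}$. By \eqref{eq:ode},
\[
\psi=\cP\Big[\psi+\frac{e^{-b/2}}{4\nu}\mathbf 1_{\{|z|>b\}}\Big].
\]
Telescoping $\E[V_n\psi(w_n)]/V_0$, which starts at $1$ and tends to $0$, we obtain
\[
1=\int_0^\infty\big(\psi(z)-\psi(z-\chi(z))\big)p(z)\,dz+\frac{e^{-b/2}}{4\nu}\int_b^\infty p .
\]
By the bound on $\psi'$ and \eqref{eq:volume}, the first term is at most $(1-e^{-b})(\mu+1)\lambda$. By \eqref{eq:tail}, the second is at most $e^{-b}\lambda$. These add up to $\lambda/\Phi_0(b)$, which completes the proof.
\end{proof}

\begin{proof}[\sffamily\bfseries Proof of Theorem~\ref{th:liq}]
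We first show that, for $f>0$ and $s<1$,
\begin{equation}\label{eq:sandwich}
1-\Phi_0(f)\ \le\ \frac{m(f)}{1-s}\ \le\ 1-\ell(f).
\end{equation}
The left inequality is \eqref{eq:reserve}. It is strict if $s=0<\theta$, since then $m=1-\Phi_\theta(f)$. The right inequality is equivalent to $(1-s)q\ge sm$. Put $u=f-b>0$ and $\delta=\Phi_\theta(u)$. Substituting $m=1-\delta$, $q=\delta(1-\Phi_0(b))$, and $sF=\delta(e^b-1)$ gives
\[
(1-s)q-sm=s\,\Phi_0(b)\big[\mu(e^u-1)-(1-\delta)\big].
\]
The bracket is positive, because $1-\delta\le1-e^{-\mu u}<\mu u<\mu(e^u-1)$. So the right inequality holds, and it is strict if $s>0$.

Fix $L$, and let $f^*$ be optimal for the manager. Its revenue is zero at $f=0$ and positive otherwise, so $f^*>0$. For any $f\in(0,f_{\max}]$,
\begin{equation}\label{eq:chain}
\begin{split}
f^*H_0(f^*,L)+\tfrac{\sigma^2}{8}\big(1-\ell(f^*)\big)
&\ge f^*H_0(f^*,L)+\tfrac{\sigma^2}{8}\,\tfrac{m(f^*)}{1-s}\\
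&\ge fH_0(f,L)+\tfrac{\sigma^2}{8}\,\tfrac{m(f)}{1-s}\\
&\ge fH_0(f,L)+\tfrac{\sigma^2}{8}\big(1-\Phi_0(f)\big).
\end{split}
\end{equation}
The middle step is the optimality of $f^*$, and the others are \eqref{eq:sandwich}. At least one step is strict unless $s=\theta=0$.

The rent can always be chosen to make the manager's profit zero. Adding the two profit rates, the remaining equilibrium condition is
\begin{equation}\label{eq:zero}
\E\big[f^*H_0(f^*,L)-\tfrac{\sigma^2}{8}\ell(f^*)-r\big]=0,
\end{equation}
where the expectation is over the lottery. The root $b$ of \eqref{eq:b} is continuous in $f$, and hence so are $m$ and $\ell$. By Berge's theorem, the values that the left side of \eqref{eq:zero} can take form a compact interval that is upper hemicontinuous in $L$. This interval is positive for small $L$, by \eqref{eq:chain}. It is negative for large $L$, since $fH_0(f,L)\le f_{\max}H_0(0,L)\to0$. As $(0,\infty)$ is connected, the interval contains zero for some $L$. This proves existence.

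Suppose $(s,\theta)\ne(0,0)$. In any equilibrium, \eqref{eq:chain} and \eqref{eq:zero} give $fH_0(f,L^*)-\frac{\sigma^2}{8}\Phi_0(f)<r$, so $L^*>\LFF(f)$. If $s=\theta=0$, the same inequality holds weakly. It is an equality at $f=f^*$, because then $\ell=\Phi_0$ and $m=1-\Phi_0$. Hence $L^*=\max_f\LFF(f)$.
\end{proof}

\section{General Block Times}\label{app:general}

Suppose now that the gaps between blocks are independent, positive, identically distributed, and independent of the price. Equation \eqref{eq:P} holds with $K$ replaced by the average, over the gap $t$, of $e^{-\sigma^2t/8}$ times the $N(0,\sigma^2t)$ density. This kernel is positive, has mass less than one, and fixes $e^{\pm z/2}$. Lemma~\ref{lem:eq}, the identity $\ell=1-m-q$, and \eqref{eq:Gamma}--\eqref{eq:reserve} used nothing more, so they remain valid.

\begin{proposition}
For any such law of block times and any $f>0$,
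\[
\ell(s,0)<\ell(0,0)=\ell(1,0)\qquad\text{for all }0<s<1 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:reserve}, $m=(1-s)\Gamma_f(0)$, and the negotiated $w$ maximizes
\[
\pi(z,w)+(1-s)J(z,w),\qquad J(z,w)=Fc(z,w)+\Gamma_f(w).
\]
If $s=0$, then $q=0$. If $s=1$, then $w=[z]_f$ and $q=\Gamma_f(0)$. In both cases $\ell=1-\Gamma_f(0)$.

Let $0<s<1$. Since $[z]_f$ is the unique maximizer of $\pi(z,\cdot)$, the negotiated $w$ satisfies $J(z,w)\ge J(z,[z]_f)$, strictly if $w\ne[z]_f$. Telescoping with \eqref{eq:Gamma} gives
\[
\frac qs=\Gamma_f(0)+\frac1{V_0}\sum_{n\ge1}\E\big[V_n\big(J(z_n,w_n)-J(z_n,[z_n]_f)\big)\big].
\]
The event $z_1>f$ has positive probability. So it suffices to show that $w=f$ is not optimal when $z>f$.

For such $z$ we have $J(z,w)=G(w)-\frac F2e^{-z/2}$, where $G(w)=\Gamma_f(w)+\frac F2e^{-w/2}$. By \eqref{eq:Gamma},
\[
G=\cP\big[G([\cdot]_f)+j\big],\qquad j(z)=F\big(\sinh(-z/2)-\sinh(f/2)\big)_+ .
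\]
This contraction preserves nonincreasing functions on $[-f,f]$, so $G$ is nonincreasing there. Since $j$ is nonincreasing and $j'\le-F/2$ on $(-\infty,-f)$, for small $\epsilon>0$ we get
\[
G(f-\epsilon)-G(f)\ \ge\ \cP j(f-\epsilon)-\cP j(f)\ \ge\ \frac{F\epsilon}{2}\int_{-\infty}^{-2f}K(x)\,dx .
\]
On the other hand, $\pi(z,f)-\pi(z,f-\epsilon)=O(\epsilon^2)$. So $w=f-\epsilon$ is strictly better than $w=f$ for small $\epsilon$.
\end{proof}

\end{document}
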